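\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\NC}{N^{\rm C}}
\DeclareMathOperator{\B}{B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}

\title{An Implicit Function Theorem without Splitting\\
and the Stability of Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

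\begin{document}
\maketitle

\begin{abstract}
We prove that a piecewise smooth or semialgebraic Lipschitz map whose Clarke
Jacobian consists of surjective matrices becomes a linear projection after a
local bi-Lipschitz change of variables. No splitting into dependent and
independent variables is needed. The statement is false for general Lipschitz
maps, whose zero sets can then be fractal. We use the theorem to characterize
the stable systems of complementarity constraints. The basic Clarke constraint
qualification, which arose in the analysis of the Lasry--Lions homotopy method,
holds if and only if the perturbed feasible sets form a trivial family of
Lipschitz manifolds, and if and only if the Lasry--Lions penalty satisfies a
uniform Polyak--\L{}ojasiewicz inequality. A compact feasible set keeps its
topological type under all small $C^1$ perturbations exactly when this
qualification holds at each of its points. We also show that it is strictly
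weaker than the splitting condition under which stability was previously known.
\end{abstract}

\section{Introduction}

Let a mathematical program with complementarity constraints (MPCC) be given as
\begin{equation}\label{mpcc}
\begin{split}
\minimize_{x\in\R^n}\ \ & f(x)\\
\text{subject to}\ \ & 0\le G(x)\perp H(x)\ge0,\qquad
c_i(x)=0\ (i\in\E),\qquad c_i(x)\le0\ (i\in\I),
\end{split}
\end{equation}
where $G,H:\R^n\to\R^p$ with $p\ge1$, and all data are of class $C^1$. Such
programs describe bilevel decisions, contact and equilibria \cite{LPR}.

In ordinary nonlinear programming, the behavior of the feasible set is governed
by the Mangasarian--Fromovitz constraint qualification (MFCQ). It is equivalent
to an error bound that is uniform under perturbations \cite{Robinson}. For a
compact feasible set, it is also equivalent to invariance of the topological
type under $C^1$ perturbations \cite{GJR}. MFCQ never holds for \eqref{mpcc},
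and many substitutes have been proposed. We determine which of them governs the
stability of the feasible set.

One candidate has appeared in two different contexts. Jongen, R\"uckmann and
Shikhman \cite{JRS} introduced it as the Mangasarian--Fromovitz condition
(MFC). They proved local stability of the feasible set under a stronger
condition, SMFC. They showed that the two conditions agree when $p=2$, when
$p=n$, and under MPCC linear independence, and left the general case open; see
also \cite[Chapter 2]{Shikhman}. Wang, Themelis, Markovsky and Patrinos
\cite{WTMP} were led to the same condition by the gradient of the Lasry--Lions
double envelope, and named it the basic Clarke constraint qualification (BCCQ).
Their complexity bound needs a nearly feasible starting point, which they seek
by minimizing a smooth penalty. They establish a Polyak--\L{}ojasiewicz (PL)
inequality for this penalty when $p=1$, and ask which problem structures yield
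it for several constraints \cite[Section 5.4]{WTMP}. PL inequalities for the
constraint violation are also assumed in recent work on penalty and augmented
Lagrangian methods \cite{GG,KK}.

The obstacle to stability is a gap in nonsmooth analysis. BCCQ implies that
every matrix in the Clarke Jacobian of $\min\{G,H\}$ is surjective. For a
Lipschitz map $\Phi:\R^n\to\R^k$, surjectivity of the Clarke Jacobian gives
openness \cite{Pourciau}. The implicit function theorems of Clarke
\cite[Section 7.1]{Clarke}, Kummer \cite{Kummer}, and Ralph and Scholtes
\cite{RS} need more: they solve for a fixed set of $k$ variables. In Clarke's
theorem this means a \emph{splitting}, that is, one $k$-dimensional subspace on
which all these matrices are invertible. A compact convex set of surjective
matrices need not have one \cite{Izmailov}. To our knowledge, it was unknown
whether the zero set is a manifold without a splitting, even for
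$\Phi=\min\{G,H\}$.

\subsection{Contribution}

First, we prove an implicit function theorem that assumes only surjectivity
(Theorem~\ref{thm:rank}). It covers all piecewise $C^1$ maps and all Lipschitz
maps definable in an o-minimal structure. It therefore applies to vertical,
second-order cone and semidefinite complementarity as well.

Second, we show that BCCQ is necessary and sufficient for each of the
following: a bi-Lipschitz normal form of the perturbed feasible sets, a uniform
PL inequality for the Lasry--Lions penalty, and the existence of a continuous
feasibility restoration with steps proportional to the violation
(Theorem~\ref{thm:local}). Thus, whenever any such restoration exists, the
gradient method on the Lasry--Lions penalty provides one. For compact feasible
sets, BCCQ is equivalent to topological stability (Theorem~\ref{thm:global}).

Third, we give two counterexamples. MFC does not imply SMFC
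(Theorem~\ref{thm:smfc}), so the stability theorem cannot be reduced to the
result of \cite{JRS}. Moreover, a Lipschitz map $\R^4\to\R^3$ with surjective
Clarke Jacobians can vanish on a set of Hausdorff dimension greater than one
(Theorem~\ref{thm:fractal}). Hence Theorem~\ref{thm:rank} does not extend to
all Lipschitz maps.

\subsection{Notation}

Norms are Euclidean or spectral unless indicated, $\B(x,r)$ is a closed ball,
$[t]_+\coloneqq\max\{t,0\}$, and $JF$ is the Jacobian of $F$. With
$D\coloneqq\{z\in\R^2_+\mid z_1z_2=0\}$ and $q\coloneqq2p+|\E|+|\I|$, put
\[
F\coloneqq\bigl((G_i,H_i)_{i\le p},(c_i)_{i\in\E},(c_i)_{i\in\I}\bigr),
\qquad
\D\coloneqq D^p\times\{0\}^{\E}\times\R_-^{\I}\subset\R^q .
\]
Vectors in $\R^q$ are indexed accordingly, so that $y_i=(y_i^G,y_i^H)$ for a
pair. The perturbed feasible sets are
$Z(b)\coloneqq\{x\mid F(x)-b\in\D\}$, and $Z\coloneqq Z(0)$. Their expected
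dimension is $d\coloneqq n-p-|\E|$.

\section{Preliminaries and Supporting Results}

This section collects the facts on Lipschitz maps, constraint qualifications
and the Lasry--Lions envelope that the proofs use.

\subsection{Fundamentals of Lipschitz Analysis}

The \emph{Clarke Jacobian} $\partial\Phi(x)$ of a locally Lipschitz map is the
convex hull of all limits of Jacobians $J\Phi(x^\nu)$ with $x^\nu\to x$. A map
$\Lambda$ is \emph{$K$-bi-Lipschitz} if
$K^{-1}\|x-x'\|\le\|\Lambda(x)-\Lambda(x')\|\le K\|x-x'\|$ on its domain. A
subset of $\R^n$ is a \emph{Lipschitz manifold} (with boundary) if, near each
of its points, a bi-Lipschitz change of variables turns it into a linear
subspace (or a closed half of one).

\begin{definition}[Chart]
A \emph{$K$-chart} for an $\R^k$-valued map $\Phi$ on a ball $B\subset\R^n$ is
a map $h:B\to\R^{n-k}$ such that $(\Phi,h):B\to\R^n$ is $K$-bi-Lipschitz.
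\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\Lambda:\B(x,r)\to\R^n$ is $K$-bi-Lipschitz, where $x\in\R^n$, then
its image contains $\B(\Lambda(x),r/K)$.
\item If a convex set is the union of finitely many closed sets, and a map is
$L$-Lipschitz on each of them, then it is $L$-Lipschitz on their union.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By invariance of domain, the image of the open ball is open. Its boundary
lies in the image of the sphere, hence at distance at least $r/K$ from
$\Lambda(x)$. Connectedness and compactness give the claim.

(ii) Move along a segment. Before its end, one of the sets contains both the
current point and later points. Jump to the last point of the segment in that
set. No set is used twice, and the estimates for the jumps add up.
\end{proof}

A continuous map is \emph{piecewise $C^1$} near $\bar x$ if, at every point near
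$\bar x$, it agrees with one of finitely many given $C^1$ maps.
\emph{Definable} refers to an o-minimal structure on the real field \cite{vdD};
the reader may substitute ``semialgebraic''. A definable map on an open set is
$C^1$ on an open dense definable subset. We also need the following theorem.

\begin{fact}[Kurdyka and Parusi\'nski \cite{Kurdyka,KP}]\label{fact:KP}
For each $q$ there is a constant $M_q$ such that every definable subset of
$\R^q$ is a finite union of sets $Y$ with the following property: any
$z,z'\in Y$ are joined in $Y$ by an arc of length at most $M_q\|z-z'\|$.
\end{fact}

\subsection{Constraint Qualifications}

For $z\in\D$, the closed cone $\NC(z)$ consists of the vectors $y\in\R^q$ that
vanish in every scalar component in which $z$ is nonzero and satisfy
\[
y_i^Gy_i^H\ge0\quad(i\le p),\qquad y_i\ge0\quad(i\in\I).
\]
A point $\bar x\in Z$ is \emph{C-stationary} if
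$-\nabla f(\bar x)\in JF(\bar x)^\top\NC(F(\bar x))$.

\begin{definition}[BCCQ]
\emph{BCCQ} holds at $\bar x\in Z$ if $y=0$ is the only $y\in\NC(F(\bar x))$
with $JF(\bar x)^\top y=0$.
\end{definition}

This is \cite[Definition 2.9]{WTMP} with $C=\R^n$, where the provisions for
well-behaved constraints and constant components are applied only to the
equalities and inequalities. This restriction is natural here, since those
properties of a pair do not survive perturbation.

For $\E=\I=\emptyset$, BCCQ is the MFC of \cite{JRS}. Indeed, consider the
$p\times n$ matrices whose $i$th row is a convex combination of the gradients
of those functions among $G_i,H_i$ that vanish at $\bar x$. \emph{MFC} requires
all these matrices to have rank $p$. \emph{SMFC} requires all of them to be
injective on a common $p$-dimensional subspace.

Given $y\in\NC(\bar z)$, call an index \emph{strict} if it is a pair with
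$y_i^Gy_i^H>0$ or an inequality with $y_i>0$. Let $\mathcal P$ be the set of
strict pairs with positive components, and define the linear forms
\begin{equation}\label{upm}
u_+(z)\coloneqq\sum_{i\in\mathcal P}\langle y_i,z_i\rangle,\qquad
u_-(z)\coloneqq-\sum_{i\text{ strict},\ i\notin\mathcal P}\langle y_i,z_i\rangle .
\end{equation}
Both are nonnegative on $\D$.

\begin{lemma}\label{lem:strict}
Let $\bar z\in\D$ and $y\in\NC(\bar z)$. Arbitrarily close to $\bar z$ there is
$z^\star\in\D$ such that $y\in\NC(z^\star)\subseteq\NC(\bar z)$, and such that
a pair or inequality has $z_i^\star=0$ if and only if it is strict. Moreover,
\begin{equation}\label{saddle}
\langle y,z-z^\star\rangle=u_+(z)-u_-(z)
\qquad\text{for all $z\in\D$ near $z^\star$.}
\end{equation}
\end{lemma}

\begin{proof}
In each nonstrict pair with $\bar z_i=0$, slightly increase one component in
which $y$ vanishes. Slightly decrease $\bar z_i$ in each nonstrict active
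inequality. The inclusions follow from the definition of $\NC$. For $z\in\D$
near $z^\star$, nonstrict indices contribute zero to the left side of
\eqref{saddle}.
\end{proof}

\subsection{The Lasry--Lions Penalty}

Fix $\beta\in(0,1)$. By \cite[Theorem 3.5]{WTMP}, the Lasry--Lions double
envelope of the indicator of $D$, with parameters $1$ and $\beta$, is
\[
r_\beta(z)=
\begin{cases}
\frac{1}{2(1-\beta)}\|z\|^2 & \text{if } z\in\R^2_-,\\[2pt]
\frac{1}{2\beta(2-\beta)}(z_1+z_2)^2-\frac1{2\beta}\|z\|^2
 & \text{if } z\in\mathrm T_\beta\coloneqq
 \{(1-\beta)z_1\le z_2\le\frac{z_1}{1-\beta}\},\\[2pt]
\frac{1}{2(1-\beta)}\min\{z_1,z_2\}^2 & \text{otherwise.}
\end{cases}
\]
The first stage of the method in \cite{WTMP} minimizes $P_0$, where
\[
P_b(x)\coloneqq\varrho(F(x)-b),\qquad
\varrho(z)\coloneqq\sum_{i\le p}r_\beta(z_i)
+\frac1{2(1-\beta)}\Bigl(\sum_{i\in\E}z_i^2+\sum_{i\in\I}[z_i]_+^2\Bigr).
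\]
By \cite[Proposition 3.3]{WTMP}, $\nabla\varrho$ is Lipschitz with constant
$L_\beta\coloneqq\max\{\frac1\beta,\frac1{1-\beta}\}$, and
\begin{equation}\label{sandwich}
\tfrac12\dist(z,\D)^2\le\varrho(z)\le\tfrac1{2(1-\beta)}\dist(z,\D)^2 .
\end{equation}

\begin{lemma}\label{lem:LL}
The range of $\nabla\varrho$ is $\NC(0)$. If $\bar z\in\D$, then
$\nabla\varrho(z)\in\NC(\bar z)$ for all $z$ near $\bar z$. Furthermore,
\begin{equation}\label{plrho}
\tfrac1{2-\beta}\varrho\le\tfrac12\|\nabla\varrho\|^2\le L_\beta\varrho .
\end{equation}
\end{lemma}

\begin{proof}
On $\mathrm T_\beta$, the gradient $\nabla r_\beta(z)$ is a fixed positive
multiple of $(z_2-(1-\beta)z_1,\ z_1-(1-\beta)z_2)$, so it maps
$\mathrm T_\beta$ onto $\R^2_+$. It maps $\R^2_-$ onto itself. Elsewhere its
component at the larger entry of $z$ is zero. The scalar terms are immediate,
and the first two claims follow.

The upper bound in \eqref{plrho} holds for every nonnegative function with
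$L_\beta$-Lipschitz gradient. The lower bound is checked term by term. In the
orthonormal coordinates $s,t=(z_1\pm z_2)/\sqrt2$ we have
$r_\beta=\frac{s^2}{2(2-\beta)}-\frac{t^2}{2\beta}$ on $\mathrm T_\beta$, which
gives the constant $\frac1{2-\beta}$. All other pieces give
$\frac1{1-\beta}$.
\end{proof}

The lower constant is attained when $t=0$. It replaces the constant in
\cite[Proposition 3.6]{WTMP}, which is too large for $\beta<\frac12$.

\section{An Implicit Function Theorem without Splitting}

We deform the given map into a nearly affine one and absorb the deformation, in
small steps, into changes of variables. This is the path method of Moser
\cite{Moser}. Its usual vector fields would be discontinuous here, so we
compose translations in local charts instead. The related device of cutting off
a Lipschitz isotopy is classical in Lipschitz topology; see \cite{SS}. The
local charts are supplied by an induction on the number of pieces.

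\subsection{Absorbing a Small Perturbation}

In the next lemma, charts are available only on balls of radius $\delta(x)$,
and $\delta$ may vanish.

\begin{lemma}[Absorption]\label{lem:absorb}
For every $n$ and $K\ge1$ there are $\eta>0$ and $K'\ge1$ with the following
property. Let $X\subseteq\R^n$, and let $\delta:X\to\R_+$ be $1$-Lipschitz. Let
$\Phi$ be an $\R^k$-valued map that is defined on all balls $\B(x,\delta(x))$,
$x\in X$, and has a $K$-chart on each of those with positive radius. Let
$\Delta:X\to\R^k$ be $\eta$-Lipschitz with $\|\Delta\|\le\eta\delta$. Then there
is a $K'$-bi-Lipschitz map $\Theta:X\to\R^n$ such that
\begin{equation}\label{absorb}
\Phi(\Theta(x))=\Phi(x)+\Delta(x),\qquad
\|\Theta(x)-x\|\le K\|\Delta(x)\|\qquad(x\in X).
\end{equation}
\end{lemma}

\begin{proof}
Put $N\coloneqq30^n$, $\eta\coloneqq(50N^2K^{2N+1})^{-1}$ and
$K'\coloneqq2K^{2N}$.

\emph{A partition of unity.}
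In $X_+\coloneqq\{\delta>0\}$, choose a maximal family of points $x_a$ such
that the balls $\B(x_a,\delta_a/20)$ are disjoint, where
$\delta_a\coloneqq\delta(x_a)$. The family is countable, and we index it by
integers. By maximality, every $x\in X_+$ has an index $a$ with
\[
\|x-x_a\|\le\frac{\delta(x)+\delta_a}{20}\le\frac{2\delta_a+\|x-x_a\|}{20},
\]
so that $\|x-x_a\|\le\delta_a/8$. Hence the functions
$\psi_a(x)\coloneqq[1-4\|x-x_a\|/\delta_a]_+$ have sum at least $\frac12$ on
$X_+$.

Fix $x\in X_+$ and put $s\coloneqq\delta(x)$. Let $\mathcal N$ be the set of
indices for which $\B(x_a,\delta_a/4)$ meets $\B(x,s/10)$. For
$a\in\mathcal N$ we have $|\delta_a-s|\le\|x_a-x\|\le\delta_a/4+s/10$, and
therefore
\begin{equation}\label{whitney}
\tfrac23s\le\delta_a\le\tfrac32s,\qquad
\B(x,s/5)\subseteq\B(x_a,3\delta_a/4).
\end{equation}
The balls $\B(x_a,s/30)$, $a\in\mathcal N$, are disjoint and lie in $\B(x,s)$.
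Thus $|\mathcal N|\le N$. Each $\psi_a$ with $a\in\mathcal N$ is
$(6/s)$-Lipschitz. It follows that
$w_a\coloneqq\psi_a/\sum_{a'}\psi_{a'}$ is $(24N/s)$-Lipschitz on
$X\cap\B(x,s/10)$.

\emph{Construction of $\Theta$.}
For each $a$, fix a $K$-chart $h_a$ on $\B(x_a,\delta_a)$. Put
$\Lambda_a\coloneqq(\Phi,h_a)$ and
\[
T_a(u,v)\coloneqq\Lambda_a^{-1}\bigl(\Lambda_a(u)+(v,0)\bigr).
\]
By Lemma~\ref{lem:basic}(i), this is defined for $u\in\B(x_a,3\delta_a/4)$ and
$\|v\|\le\delta_a/(4K)$. The map $T_a$ is $K^2$-bi-Lipschitz in $u$ and
$K$-Lipschitz in $v$, and
\[
T_a(u,0)=u,\qquad\Phi(T_a(u,v))=\Phi(u)+v .
\]
For $x'\in X\cap\B(x,s/10)$, start at $x'$ and apply the maps
$T_a(\,\cdot\,,w_a(x')\Delta(x'))$ for $a\in\mathcal N$ in increasing order.
Call the result $\Theta(x')$. The steps have total length at most
$K\|\Delta(x')\|\le s/10$, so all of them are defined by \eqref{whitney}.
Indices with $w_a(x')=0$ act as the identity. Thus $\Theta(x')$ does not depend
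on the reference point $x$. Since the weights sum to one, \eqref{absorb} holds
on $X_+$. On $X\setminus X_+$ we have $\Delta=0$, and we let $\Theta$ be the
identity there.

\emph{The bi-Lipschitz estimate.}
Let $x,x'\in X$ with $s=\delta(x)\ge\delta(x')$ and
$\ell_0\coloneqq\|x-x'\|>0$. If $\ell_0>s/10$, the displacements of the two
points add up to at most $2K\eta s\le\ell_0/2$, which gives the estimate.
Otherwise both points are processed by the same list $\mathcal N$, and
\[
\|w_a(x)\Delta(x)-w_a(x')\Delta(x')\|
\le\frac{24N}{s}\ell_0\cdot\eta s+\eta\ell_0\le25N\eta\ell_0 .
\]
With $\omega\coloneqq25KN\eta\ell_0$, their distance $\ell_j$ after $j$ steps
satisfies
\[
K^{-2}\ell_{j-1}-\omega\le\ell_j\le K^2\ell_{j-1}+\omega .
\]
There are at most $N$ steps, and $N\omega=\frac12K^{-2N}\ell_0$. Consequently,
\[
\ell_0/K'=K^{-2N}\ell_0-N\omega\le\|\Theta(x)-\Theta(x')\|
\le K^{2N}(\ell_0+N\omega)\le K'\ell_0 .\qedhere
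\]
\end{proof}

\subsection{Maps with Finitely Many Nearly Affine Pieces}

Let $\A$ be a nonempty compact convex set of surjective $k\times n$ matrices.
Let $\sigma>0$ be the minimum of their $k$th singular values, and put
$L\coloneqq\max_{A\in\A}\|A\|+\sigma/2$.

\begin{definition}[$(\A,m)$-map]
A map $\Phi$ on a ball $B$ is an \emph{$(\A,m)$-map} if $B$ is a union of closed
sets $X_1,\dots,X_m$ and there are $A_1,\dots,A_m\in\A$ such that
$x\mapsto\Phi(x)-A_jx$ is $(\sigma/2)$-Lipschitz on $X_j$ for each $j$.
\end{definition}

Such a map is $L$-Lipschitz by Lemma~\ref{lem:basic}(ii). Nothing is assumed
about the shape of the sets $X_j$.

\begin{proposition}\label{prop:pieces}
For every $m$ there is $K_m\ge1$, depending only on $n$, $m$, $\sigma$ and $L$,
such that every $(\A,m)$-map on a ball $\B(\bar x,r)$ has a $K_m$-chart on
$\B(\bar x,r/K_m)$.
\end{proposition}

\begin{proof}
Replacing $\Phi$ by $\Phi(\bar x+r\,\cdot)/r$, we may assume that the ball is
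$\B(0,1)$.

For $m=1$, let the rows of $W$ be an orthonormal basis of $\ker A_1$. The
singular values of $\binom{A_1}{\sigma W}$ lie in $[\sigma,\|A_1\|]$. Hence
$h(x)=\sigma Wx$ is a chart on the whole ball, with
$K_1\coloneqq\max\{1,L,2/\sigma\}$.

Let $m\ge2$ and $K\coloneqq K_{m-1}$. Take $\eta$ and $K'$ from
Lemma~\ref{lem:absorb}, and put
\[
\nu\coloneqq\lceil4LK/\eta\rceil,\qquad
c\coloneqq\tfrac14e^{-2LK},\qquad
K_m\coloneqq\max\{2K/c,\ K_1(K')^{\nu}\}.
\]
We may assume that no $X_j$ is empty. The function
\[
\gamma(x)\coloneqq\max_j\dist(x,X_j)
\]
is $1$-Lipschitz. If $\gamma(x)>0$, then $\B(x,\gamma(x)/2)$ misses one of the
sets $X_j$. In particular, if $\gamma(0)\ge c$, then $\Phi$ is an
$(\A,m-1)$-map on $\B(0,c/2)$, and the induction hypothesis gives the claim.

Suppose that $\gamma(0)<c$. Then $\gamma\le1$ on $X\coloneqq\B(0,\frac12)$, so
$\B(x,\gamma(x)/2)\subseteq\B(0,1)$ for all $x\in X$. By Kirszbraun's extension
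theorem, there is a map $\Phi_0$ on $\R^n$ that equals $\Phi$ on $X_1$ and for
which $\Phi_0-A_1$ is $(\sigma/2)$-Lipschitz. The difference $\Phi-\Phi_0$ is
$2L$-Lipschitz and vanishes on $X_1$. Thus
\begin{equation}\label{gap}
\|\Phi-\Phi_0\|\le2L\gamma .
\end{equation}
For $\tau\in[0,1]$, put $\Phi_\tau\coloneqq(1-\tau)\Phi_0+\tau\Phi$. Since $\A$
is convex, this is an $(\A,m)$-map with the \emph{same} sets $X_j$ and with
matrices $(1-\tau)A_1+\tau A_j$. It is therefore an $(\A,m-1)$-map on
$\B(x,\gamma(x)/2)$ whenever $x\in X$ and $\gamma(x)>0$. By induction, it has a
$K$-chart on $\B(x,\delta(x))$, where $\delta\coloneqq\gamma/(2K)$.

By \eqref{gap} and the choice of $\nu$, the map
$\Delta\coloneqq(\Phi-\Phi_0)/\nu$ is $\eta$-Lipschitz and satisfies
$\|\Delta\|\le\eta\delta$. Lemma~\ref{lem:absorb} yields $K'$-bi-Lipschitz maps
$\Theta_1,\dots,\Theta_\nu:X\to\R^n$ with
\[
\Phi_{(i-1)/\nu}\circ\Theta_i=\Phi_{i/\nu},\qquad
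\|\Theta_i(x)-x\|\le\frac{2LK}{\nu}\gamma(x).
\]
Start at $x\in\B(0,c)$, where $\gamma(x)\le2c$, and apply
$\Theta_\nu,\dots,\Theta_1$ in turn. Each step multiplies $\gamma$ by at most
$1+2LK/\nu$. The distance traveled is thus at most $2c(e^{2LK}-1)$, and all
iterates stay in $\B(0,2ce^{2LK})=X$. Hence
$\Theta\coloneqq\Theta_1\circ\dots\circ\Theta_\nu$ is defined on $\B(0,c)$, is
$(K')^\nu$-bi-Lipschitz, and satisfies $\Phi=\Phi_0\circ\Theta$. Let $h$ be the
chart for $\Phi_0$ from the case $m=1$. Then $h\circ\Theta$ is a $K_m$-chart for
$\Phi$ on $\B(0,c)$.
\end{proof}

\subsection{Piecewise Smooth and Definable Maps}

\begin{theorem}[Implicit function theorem without splitting]\label{thm:rank}
Let $\Phi$ map a neighborhood of $\bar x\in\R^n$ to $\R^k$. Suppose that either
\begin{enumerate}[label=\upshape(\roman*)]
\item $\Phi$ is piecewise $C^1$, and $\A\coloneqq\partial\Phi(\bar x)$; or
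\item $\Phi=\Psi\circ F$, where $F$ is any $C^1$ map into $\R^q$ and $\Psi$ is
locally Lipschitz and definable, and
$\A\coloneqq\partial\Psi(F(\bar x))\,JF(\bar x)$.
\end{enumerate}
If every matrix in $\A$ is surjective, then there is a map $h$ such that
$(\Phi,h)$ is a bi-Lipschitz homeomorphism from a neighborhood of $\bar x$ onto
an open subset of $\R^n$. In particular, near $\bar x$ the level sets of $\Phi$
are Lipschitz manifolds of dimension $n-k$.
\end{theorem}

Taking $F$ to be the identity in (ii) covers every definable Lipschitz map, with
$\A=\partial\Phi(\bar x)$.

\begin{proof}
By Proposition~\ref{prop:pieces} and Lemma~\ref{lem:basic}(i), it suffices to
show that $\Phi$ is an $(\A,m)$-map on a ball around $\bar x$ for some $m$.

(i) Let $\Phi^1,\dots,\Phi^m$ be the $C^1$ pieces, and let $X_j$ be the closure
of the interior of $\{\Phi=\Phi^j\}$. These sets cover a neighborhood of
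$\bar x$, because a finite union of nowhere dense sets is nowhere dense. On a
small ball, only those containing $\bar x$ are needed. For each of them,
$A_j\coloneqq J\Phi^j(\bar x)$ is a limit of Jacobians of $\Phi$, and so lies in
$\A$. The map $\Phi^j-A_j$ is $(\sigma/2)$-Lipschitz on a small enough ball.

(ii) Let $\varepsilon>0$. By the definition and compactness of
$\partial\Psi(F(\bar x))$, there are finitely many matrices $B_j$ in this set
and an open ball $V$ around $F(\bar x)$ such that the open definable sets
\[
U_j\coloneqq\{z\in V\mid\Psi\text{ is $C^1$ near $z$ and }
\|J\Psi(z)-B_j\|<\varepsilon\}
\]
have dense union in $V$. Decompose each $U_j$ by Fact~\ref{fact:KP}. Integration
along arcs shows that $\Psi-B_j$ is $M_q\varepsilon$-Lipschitz on each part of
$U_j$, and hence on the closure of that part. These finitely many closures cover
$V$. Their preimages under $F$ cover a small ball around $\bar x$. On the
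portion of the ball in such a preimage,
\[
\Phi-B_jJF(\bar x)=(\Psi-B_j)\circ F+B_j\bigl(F-JF(\bar x)\bigr)
\]
is $(\sigma/2)$-Lipschitz, provided that $\varepsilon$ and then the ball are
chosen small enough. This uses that $M_q$ does not depend on $\varepsilon$.
\end{proof}

The theorem applies directly to the vertical complementarity constraints of
\cite{WTP}. It also covers conic constraints, which in general are not
piecewise smooth.

\begin{corollary}[Conic complementarity]
Let $\mathcal K\subseteq\R^k$ be a definable closed convex cone, such as the
second-order or semidefinite cone, with dual cone $\mathcal K^*$ and projection
$\Pi_{\mathcal K}$. Let $G,H$ be $C^1$, and let $\bar x$ solve
$\mathcal K\ni G(x)\perp H(x)\in\mathcal K^*$. Suppose that
$(I-V)JG(\bar x)+VJH(\bar x)$ is surjective for all
$V\in\partial\Pi_{\mathcal K}(G(\bar x)-H(\bar x))$. Then near $\bar x$ the
solution set is a Lipschitz manifold of dimension $n-k$.
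\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rank}(ii) with $\Psi(u,v)=u-\Pi_{\mathcal K}(u-v)$.
\end{proof}

\section{Stability of Complementarity Constraints}

We now return to \eqref{mpcc}. We first consider constant perturbations near one
feasible point, and then $C^1$ perturbations of the whole feasible set.

\subsection{Local Stability and the PL Inequality}

\begin{theorem}[Characterization of BCCQ]\label{thm:local}
For $\bar x\in Z$ and any $\beta\in(0,1)$, the following are equivalent.
\begin{enumerate}[label=\upshape(\alph*)]
\item BCCQ holds at $\bar x$.
\item \emph{Normal form.} There are an $\R^n$-valued map $\Theta$ and a set
$\M\subseteq\R^n$, which is a $d$-dimensional subspace or a closed half of one,
such that near $(\bar x,0)$ the map $(x,b)\mapsto(\Theta(x,b),b)$ is
bi-Lipschitz and
\[
x\in Z(b)\iff\Theta(x,b)\in\M .
\]
\item \emph{Uniform PL inequality.} There is $l>0$ such that
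$\frac12\|\nabla P_b(x)\|^2\ge lP_b(x)$ for all $(x,b)$ near $(\bar x,0)$.
\item \emph{Continuous restoration.} There are $\kappa>0$ and a continuous map
$\pi$, defined near $(\bar x,0)$, such that $\pi(x,b)\in Z(b)$ and
$\|\pi(x,b)-x\|\le\kappa\dist(F(x)-b,\D)$.
\end{enumerate}
In this case, the gradient method on $P_b$ with a suitable constant step size
converges linearly from all $(x,b)$ near $(\bar x,0)$, and its limit is a map
$\pi$ as in {\upshape(d)}.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\I_0$ be the set of inequalities active at $\bar x$,
and put
\[
\Psi(z)\coloneqq\Bigl((\min\{z_i^G,z_i^H\})_{i\le p},\ (z_i)_{i\in\E},\
\max_{i\in\I_0}z_i\Bigr),
\]
omitting the last entry if $\I_0=\emptyset$. The rows of any
$B\in\partial\Psi(F(\bar x))$ are probability vectors with disjoint supports,
and these supports consist of zero components of $F(\bar x)$. So for $w\ne0$,
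one of $\pm B^\top w$ is a nonzero element of $\NC(F(\bar x))$. By BCCQ,
$BJF(\bar x)$ is surjective, and hence so is
\[
\begin{pmatrix}BJF(\bar x)&-B\\0&I\end{pmatrix}.
\]
Theorem~\ref{thm:rank}(ii) gives a chart $h$ for
$(x,b)\mapsto(\Psi(F(x)-b),b)$. Put
$\Theta(x,b)\coloneqq(\Psi(F(x)-b),h(x,b))$. Then (b) holds with
$\M=\{0\}\times\R^d$ if $\I_0=\emptyset$, and with
$\M=\{0\}\times\R_-\times\R^{d-1}$ otherwise.

(b)$\Rightarrow$(d). Let $K$ be the bi-Lipschitz constant. Given $(x,b)$, let
$z$ be a point of $\D$ nearest to $F(x)-b$, and put $b'\coloneqq F(x)-z$. Then
$x\in Z(b')$, so
\[
\dist(\Theta(x,b),\M)\le K\|b-b'\|=K\dist(F(x)-b,\D).
\]
Define $\pi(x,b)$ by requiring $\Theta(\pi(x,b),b)$ to be the projection of
$\Theta(x,b)$ onto the convex set $\M$. By Lemma~\ref{lem:basic}(i), $\pi$ is
well defined near $(\bar x,0)$. It is continuous and satisfies (d) with
$\kappa=K^2$.

(a)$\Rightarrow$(c). Since $\NC(F(\bar x))$ is a closed cone, there is $s>0$
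with $\|JF(x)^\top y\|\ge s\|y\|$ for all $y$ in this cone and all $x$ near
$\bar x$. As $\nabla P_b(x)=JF(x)^\top\nabla\varrho(F(x)-b)$,
Lemma~\ref{lem:LL} gives (c) with $l=s^2/(2-\beta)$.

(c)$\Rightarrow$(d). We adapt Polyak's argument \cite{Polyak} to $C^1$ data.
Take a ball $B$ around $\bar x$ on which (c) holds for all small $b$ and on
which $JF$ varies by at most $\frac14\sqrt{l/L_\beta}$. Let $M>0$ bound
$\|JF\|$ on $B$, and fix $0<t\le\min\{\frac1{2L_\beta M^2},\frac1{2l}\}$. Write
$g\coloneqq\nabla P_b(x)$ and $x^+\coloneqq x-tg$. By \eqref{plrho} and (c),
$\|\nabla\varrho(F(x)-b)\|\le\sqrt{L_\beta/l}\,\|g\|$. If $x,x^+\in B$, the
descent lemma for $\varrho$ therefore yields
\[
P_b(x^+)\le P_b(x)-t\|g\|^2+\tfrac t4\|g\|^2+\tfrac12L_\beta M^2t^2\|g\|^2
\le P_b(x)-\tfrac t2\|g\|^2\le(1-tl)P_b(x).
\]
Also $\|x^+-x\|\le tM\sqrt{2L_\beta P_b(x)}$. The step lengths are thus bounded
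by a geometric sequence whose sum is a constant multiple of $\sqrt{P_b(x^0)}$,
where $x^0$ is the starting point. For $(x^0,b)$ near $(\bar x,0)$, the iterates
stay in $B$ and converge uniformly. Their limit is continuous in $(x^0,b)$ and
satisfies (d) by \eqref{sandwich}. This also proves the final assertion.

(d)$\Rightarrow$(a). Suppose that $y\in\NC(F(\bar x))$ is a unit vector with
$JF(\bar x)^\top y=0$. Fix $z^\star$ as in Lemma~\ref{lem:strict}, so close to
$F(\bar x)$ that $\pi$ is defined near $(\bar x,F(\bar x)-z^\star)$. For
$t\in\R^{\mathcal P}$, let $z(t)\in\D$ be obtained from $z^\star$ by replacing
each pair $i\in\mathcal P$ with $([t_i]_+,[-t_i]_+)$. For small $t$ and
$\varepsilon>0$, put
\[
b(t)\coloneqq F(\bar x)-z(t)-\varepsilon y,\qquad
x(t)\coloneqq\pi(\bar x,b(t)),\qquad
\zeta(t)\coloneqq F(x(t))-b(t)\in\D .
\]
Then $\|x(t)-\bar x\|\le\kappa\varepsilon$ and
$\zeta(t)=z(t)+\varepsilon y+F(x(t))-F(\bar x)$. Hence
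$\|\zeta(t)-z(t)\|\le C\varepsilon$ for a constant $C$ independent of $t$ and
$\varepsilon$. Since $JF(\bar x)^\top y=0$, we have, uniformly in $t$,
\begin{equation}\label{positive}
\langle y,\zeta(t)-z^\star\rangle=u_+(z(t))+\varepsilon+o(\varepsilon)>0 .
\end{equation}
Let $\tau(t)\coloneqq(\zeta_i^G(t)-\zeta_i^H(t))_{i\in\mathcal P}$. The
continuous map $t\mapsto t-\tau(t)$ sends $\B(0,2C\varepsilon)$ into itself. By
Brouwer's theorem, $\tau(t)=0$ at some point of this ball. There
$\zeta_i(t)=0$ for all $i\in\mathcal P$, so $u_+(\zeta(t))=0$. For
$\mathcal P=\emptyset$ this holds trivially. For small $\varepsilon$,
\eqref{saddle} now gives $\langle y,\zeta(t)-z^\star\rangle\le0$, which
contradicts \eqref{positive}.
\end{proof}

For affine constraints, the question of \cite[Section 5.4]{WTMP} also has a
global answer. For linear complementarity problems the condition below is the
P-matrix property, as in the classical theory of merit functions
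\cite[Chapter 9]{FP}.

\begin{proposition}[Affine constraints]
Let $F$ be affine with Jacobian $J$. The stationary points of $P_b$ belong to
$Z(b)$ for every $b$ if and only if
$s\coloneqq\min\{\|J^\top y\|\mid y\in\NC(0),\ \|y\|=1\}$ is positive. In that
case every $P_b$ satisfies the PL inequality on $\R^n$ with
$l=s^2/(2-\beta)$.
\end{proposition}

\begin{proof}
If $s>0$, apply Lemma~\ref{lem:LL}. If $J^\top y=0$ for a nonzero
$y\in\NC(0)$, that lemma gives $z$ with $\nabla\varrho(z)=y$, and necessarily
$z\notin\D$. For $b=F(0)-z$, the origin is an infeasible stationary point.
\end{proof}

\subsection{Global Stability}

Let $Z$ be nonempty and compact, and let $\Omega$ be a compact neighborhood of
$Z$. For a $C^1$ map $b:\R^n\to\R^q$, put
\[
\|b\|_0\coloneqq\max_\Omega\|b\|,\qquad
\|b\|_1\coloneqq\|b\|_0+\max_\Omega\|Jb\|,\qquad
Z[b]\coloneqq\{x\in\Omega\mid F(x)-b(x)\in\D\}.
\]

\begin{theorem}[Stability of the feasible set]\label{thm:global}
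The following are equivalent.
\begin{enumerate}[label=\upshape(\alph*)]
\item BCCQ holds at every point of $Z$.
\item There is $C$ such that, whenever $\|b\|_1$ is small enough, a
$C$-bi-Lipschitz homeomorphism of $\R^n$ maps $Z[b]$ onto $Z$ and moves no point
by more than $C\|b\|_0$.
\item $Z[b]$ is homeomorphic to $Z$ whenever $\|b\|_1$ is small enough.
\end{enumerate}
In this case $Z$ is a $d$-dimensional Lipschitz manifold with boundary.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By Theorem~\ref{thm:local}(b), $Z$ is a manifold as stated.
Moreover, there are balls $B_j=\B(x_j,r_j)\subseteq\Omega$, $j=1,\dots,N$, and
normal forms $\Theta_j$ on $B_j\times\B(0,r_j)$ with a common constant $K$, such
that the interiors of the balls $\B(x_j,r_j/2)$ cover $Z$. Choose Lipschitz
functions $w_j\ge0$, supported in $\B(x_j,r_j/2)$, whose sum is at most one and
equals one near $Z$. Put
\[
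b_j\coloneqq(w_1+\dots+w_j)b,\qquad
Z_j\coloneqq\{x\in\R^n\mid F(x)-b_j(x)\in\D\}.
\]
Then $Z_0=Z$. For small $\|b\|_0$, both $Z_N$ and $Z[b]$ lie in the set where
the weights sum to one, so $Z_N=Z[b]$.

For small $\|b\|_1$, the maps
\[
\Lambda(x)\coloneqq\Theta_j(x,b_j(x)),\qquad
\Lambda'(x)\coloneqq\Theta_j(x,b_{j-1}(x))
\]
are $2K$-bi-Lipschitz on $B_j$. They agree outside $\B(x_j,r_j/2)$ and differ
by at most $K\|b\|_0$. By Lemma~\ref{lem:basic}(i), they have the same image
once $K\|b\|_0\le r_j/(4K)$. Extend $(\Lambda')^{-1}\circ\Lambda$ by the
identity outside $B_j$. By Lemma~\ref{lem:basic}(ii), the result is a
$4K^2$-bi-Lipschitz homeomorphism of $\R^n$. It maps $Z_j$ onto $Z_{j-1}$ and
moves points by at most $2K^2\|b\|_0$. Composing these $N$ maps proves (b).

The implication (b)$\Rightarrow$(c) is trivial. For (c)$\Rightarrow$(a), see
Appendix~\ref{app}.
\end{proof}

Under MPCC linear independence, the homotopy type of the sublevel sets changes
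only at C-stationary values \cite{JRS2}. The next result has a weaker hypothesis
on the constraints and gives homeomorphisms.

\begin{corollary}[Sublevel sets]
Let BCCQ hold on the compact set $Z$. If no C-stationary point has its objective
value in $[\alpha_0,\alpha_1]$, then the sets $Z\cap\{f\le\alpha\}$,
$\alpha\in[\alpha_0,\alpha_1]$, are all bi-Lipschitz homeomorphic.
\end{corollary}

\begin{proof}
For each such $\alpha$, BCCQ remains true after adding the inequality
$f-\alpha\le0$. By Theorem~\ref{thm:global}, or by compactness if the sublevel
set is empty, its bi-Lipschitz type is locally constant in $\alpha$.
\end{proof}

\section{Two Counterexamples}

Both examples use the sign pattern
\[
S\coloneqq\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},
\]
a standard L-matrix from qualitative matrix theory \cite{BS}. Let $\mathcal Q$
be the convex set of $3\times4$ matrices $A$ with $A_{ij}S_{ij}>0$ for all
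$i,j$. Let $\mathcal C$ be the open cone of vectors in $\R^4$ with at least
three positive entries. We write $\mathbf1$ for the all-ones vector and $e_j$
for the unit vectors.

\begin{lemma}\label{lem:sign}
Every $A\in\mathcal Q$ has rank three, and its kernel is spanned by a vector in
$\mathcal C$.
\end{lemma}

\begin{proof}
A nonzero $x\notin\mathcal C\cup-\mathcal C$ has at most two positive and at
most two negative entries. Its signs therefore agree weakly with a sign vector
having two entries of each sign. Every such sign vector is a row of $S$ or of
$-S$, so $Ax\ne0$. Thus the disjoint open sets $\pm\mathcal C$ cover
$\ker A\setminus\{0\}$ and disconnect it. This forces $\dim\ker A=1$.
\end{proof}

\subsection{BCCQ Does Not Provide a Splitting}

\begin{theorem}\label{thm:smfc}
There are linear maps $G,H:\R^{10}\to\R^9$ for which MFC holds at the origin and
SMFC fails.
\end{theorem}

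\begin{proof}
Let $S_i$ be the $i$th row of $S$, and put
$\ell_{ij}(x)\coloneqq\langle S_i,x\rangle+4S_{ij}x_j$. The gradient of
$\ell_{ij}$ has the signs of $S_i$. Split $\{1,2,3,4\}$ into two pairs $U_i$ and
$V_i$, each containing one positive and one negative entry of $S_i$. In the
variables $(x,u,v)\in\R^4\times\R^3\times\R^3$, impose for $i=1,2,3$
\begin{align*}
0\le\ell_{ij}(x)-u_i&\perp\ell_{ij'}(x)-u_i\ge0, && \{j,j'\}=U_i,\\
0\le\ell_{ij}(x)-v_i&\perp\ell_{ij'}(x)-v_i\ge0, && \{j,j'\}=V_i,\\
0\le u_i&\perp v_i\ge0 .
\end{align*}
The matrices in the definition of MFC are indexed by weights
$\theta\in[0,1]^9$. Their kernel equations express $u_i$ and $v_i$ as convex
combinations of the $\ell_{ij}(x)$ over $U_i$ and $V_i$, respectively, and
require a convex combination of $u_i$ and $v_i$ to vanish. Eliminating $u$ and
$v$ leaves $Ax=0$ with $A\in\mathcal Q$. By Lemma~\ref{lem:sign}, each kernel is
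a line, so MFC holds. The unit kernel vector $k(\theta)$ whose $x$-part lies in
$\mathcal C$ depends continuously on $\theta$. If SMFC held, some linear form
would vanish at no $k(\theta)$. It would then have constant sign on these
vectors.

For $a=1,\dots,4$, put $x^a\coloneqq\mathbf1-4e_a\in\mathcal C$. For $j\ne a$ we
have $\ell_{ij}(x^a)=4(S_{ij}-S_{ia})$. Choose weights in $\{0,1\}$ as follows.
In whichever of $U_i,V_i$ contains $a$, select the other index, which gives the
value $-8S_{ia}$. In the remaining pair, select the index with
$S_{ij}=S_{ia}$, which gives the value $0$. In the third constraint, select the
variable with value $0$. The resulting kernel contains $(x^a,u^a,v^a)$, where
\[
(u_i^a,v_i^a)=
\begin{cases}(-8S_{ia},0)&\text{if }a\in U_i,\\
(0,-8S_{ia})&\text{if }a\in V_i.\end{cases}
\]
Each of these four vectors is a positive multiple of some $k(\theta)$, and they
sum to zero. No linear form has the same strict sign on all four.
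\end{proof}

\subsection{General Lipschitz Maps Can Have Fractal Zero Sets}

\begin{theorem}\label{thm:fractal}
There is a Lipschitz map $\Phi:\R^4\to\R^3$ with $\Phi(0)=0$ such that every
matrix in $\partial\Phi(x)$ is surjective for every $x$, while $\Phi^{-1}(0)$
has Hausdorff dimension at least $\log5/\log\frac92>1$ in every neighborhood of
the origin. Near the origin, $\Phi^{-1}(0)$ is not a Lipschitz manifold of any
dimension.
\end{theorem}

\begin{proof}
Put $v^0\coloneqq0$ and $v^a\coloneqq v^{a-1}+\frac7{27}(\mathbf1-e_a)$ for
$a=1,\dots,4$. Since $v^4=\frac79\mathbf1$, the five cubes
$Q_a\coloneqq v^a+\frac29[0,1]^4$ lie in $[0,1]^4$. If $a<a'$, $x\in Q_a$ and
$x'\in Q_{a'}$, then
\[
x_j'-x_j\ge\tfrac7{27}-\tfrac29=\tfrac1{27}\ge\tfrac1{27}\|x'-x\|_\infty
\qquad\text{for all }j\ne a'.
\]
In particular, the cubes are disjoint. Let $\Gamma$ be the self-similar compact
set generated by the five maps $x\mapsto v^a+\frac29x$. It contains the origin
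and has dimension $\log5/\log\frac92$ in every neighborhood of it
\cite{Hutchinson}. By self-similarity, every difference $w$ of two distinct
points of $\Gamma$ has three entries of equal sign and of modulus at least
$\|w\|_\infty/27$.

Let $s_i$ be the support function of the box
$Y_i\coloneqq\{y\mid1\le S_{ij}y_j\le81\text{ for all }j\}$. Any three entries
of $S_i$ include both signs. So for $w$ as above, some $j$ has
$S_{ij}w_j\ge\|w\|_\infty/27$, and
\[
s_i(w)\ge\tfrac{81}{27}\|w\|_\infty-3\|w\|_\infty=0 .
\]
Hence the functions $\Phi_i(x)\coloneqq\min_{g\in\Gamma}s_i(x-g)$, given by
McShane's extension formula, vanish on $\Gamma$. By subadditivity,
\begin{equation}\label{support}
\Phi_i(x)-\Phi_i(x')\le s_i(x-x')\qquad\text{for all }x,x'.
\end{equation}
Thus $\Phi_i$ is Lipschitz and its gradients lie in $Y_i$. This gives
$\partial\Phi(x)\subseteq\mathcal Q$, and Lemma~\ref{lem:sign} yields
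surjectivity.

The Hausdorff dimension excludes a Lipschitz manifold of dimension at most one.
If $x\ne x'$ are zeros of $\Phi$, then \eqref{support}, used in both directions,
shows that each $Y_i$ contains a vector orthogonal to $x-x'$. So
$x-x'\in\mathcal C\cup-\mathcal C$ by Lemma~\ref{lem:sign}. Two zeros therefore
cannot be exchanged by a continuous motion within $\Phi^{-1}(0)$ that keeps them
distinct. This excludes manifolds of dimension two or more.
\end{proof}

\section{Conclusion}

Surjectivity of the Clarke Jacobian suffices for a bi-Lipschitz implicit
function theorem for piecewise smooth and definable maps, but not for all
Lipschitz maps. As a consequence, BCCQ characterizes the stability of
complementarity constraints, as MFCQ does for ordinary constraints. It is also
the exact condition under which the Lasry--Lions penalty satisfies a local PL
inequality that is uniform under perturbations.

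Our proofs leave three questions open. (i) The constant $K_m$ in
Proposition~\ref{prop:pieces} grows very fast, and we do not know its true
order. (ii) We do not know whether the chart of a definable map can be chosen
definable. (iii) Theorem~\ref{thm:fractal} does not decide whether the zero set
of a general Lipschitz map with surjective Clarke Jacobians is always a
topological manifold.

\appendix
\section{Proof of Necessity in Theorem~\ref{thm:global}}\label{app}

As in \cite{GJR,JRS2}, the idea is that a simple singularity changes the
topology. We detect the change with the Euler characteristic $\chi$ of
semialgebraic sets \cite[Chapters 4 and 8]{vdD}. It is additive, is invariant
under semialgebraic bijections, and satisfies $\chi(\R^s)=(-1)^s$. If all fibers
of a semialgebraic map $Y\to Y'$ have characteristic $e$, then
$\chi(Y)=e\chi(Y')$. On compact sets, $\chi$ is the usual topological invariant.

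Suppose that BCCQ fails at $\bar x\in Z$. We construct arbitrarily small
perturbations with nonhomeomorphic feasible sets. For small $\|b\|_0$, the set
$Z[b]$ lies in a fixed finite union of closed balls contained in $\Omega$. It is
therefore compact and semialgebraic whenever $F-b$ is semialgebraic.

If $d<0$, approximate $F$ in the norm $\|\cdot\|_1$ by a polynomial map $Q$. The
set $Q(\R^n)-\D$ has dimension at most $n+p+|\I|=q+d<q$. A small constant shift
of $Q$ thus has an empty feasible set, whereas $Z\ne\emptyset$. From now on let
$d\ge0$.

\emph{Reduction to a single linear relation.}
Let $J\coloneqq JF(\bar x)$. Among the unit vectors $y\in\NC(F(\bar x))$ with
$J^\top y=0$, take one with the fewest strict indices, and choose $z^\star$ by
Lemma~\ref{lem:strict}. Call a scalar component \emph{active} if $z^\star$
vanishes there. Let $q'$ be the number of active components, and let $J'$
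consist of the corresponding rows of $J$. We regard $y$ as a vector in
$\R^{q'}$.

If $y$ has a strict index, then $\ker(J')^\top=\R y$. To see this, suppose that
$y'$ lies in the kernel and is not a multiple of $y$. If $y'$ vanishes at all
strict indices of $y$, then $y'\in\NC(z^\star)$ has no strict index. Otherwise,
take $t$ of least modulus such that a scalar component of $y+ty'$ at one of
these indices vanishes. Then $y+ty'$ is a nonzero element of $\NC(z^\star)$ with
fewer strict indices. Both cases contradict the choice of $y$.

If $y$ has no strict index, then $q'=p+|\E|\le n$. The columns of $J'$ lie in
$y^\perp$, and we perturb $J$ slightly so that they span it. In either case,
$J'$ has range $y^\perp$.

Approximate $F$ by a polynomial map, and adjust its value and derivative at
$\bar x$ to $z^\star$ and $J$. Then remove its higher-order terms near $\bar x$
with a semialgebraic $C^1$ cutoff. This gives a semialgebraic $C^1$ map $F_0$,
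as close to $F$ as desired, with $F_0(x)=z^\star+J(x-\bar x)$ near $\bar x$. On
a small open ball $U$ around $\bar x$, feasibility for $F_0$ means
$J'(x-\bar x)\in\D'$. Here $\D'\subset\R^{q'}$ has a factor $D$ for each strict
pair, a factor $\R_-$ for each strict inequality, and a factor $\{0\}$ for every
other active component. On $\D'$, the forms \eqref{upm} satisfy
\begin{equation}\label{model}
\langle y,z\rangle=u_+(z)-u_-(z),\qquad\|z\|\le C\,(u_+(z)+u_-(z))
\end{equation}
for some constant $C$. Choose affine coordinates
$(\xi,z)\in\R^s\times y^\perp$ on $\R^n$, centered at $\bar x$, with
$z=J'(x-\bar x)$.

\emph{A perturbation that changes $\chi$.}
Let $\varphi:\R^{q'}\to[0,1]$ be a semialgebraic $C^1$ function with small
compact support that equals one near the origin. For small $\eta>0$, define on
$\R^s\times\R^{q'}$
\[
\psi(\xi,z)\coloneqq\varphi(z)\,[\eta-u_-(z)-\|\xi\|^2]_+^2 .
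\]
For small $\varepsilon\ge0$, the equation $g=\varepsilon\psi(\xi,z+gy)$ has a
unique solution $g_\varepsilon(\xi,z)$ on $\R^s\times y^\perp$, by contraction.
This function is semialgebraic and $C^1$, has compact support in $U$, and tends
to zero in $C^1$ as $\varepsilon\to0$. Let $Z_\varepsilon$ be the feasible set
in $\Omega$ of $F_0+g_\varepsilon y$, and put
\[
Y_\varepsilon\coloneqq\{(\xi,z)\in\R^s\times\D'\mid
\langle y,z\rangle=\varepsilon\psi(\xi,z)\}.
\]
The map $(\xi,z)\mapsto(\xi,z+g_\varepsilon(\xi,z)y)$ identifies
$Z_\varepsilon\cap U$ with the part of $Y_\varepsilon$ that projects along $y$
into $U$. The remaining parts of both sets do not depend on $\varepsilon$. Hence
\[
\chi(Z_\varepsilon)-\chi(Z_0)=\chi(Y_\varepsilon)-\chi(Y_0).
\]
For small $\eta$ and $\varepsilon$,
\[
Y_\varepsilon=\{(\xi,z)\in\R^s\times\D'\mid u_+(z)=\vartheta_\varepsilon\},
\qquad
\vartheta_\varepsilon\coloneqq u_-(z)+\varepsilon[\eta-u_-(z)-\|\xi\|^2]_+^2 .
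\]
Indeed, at a point of either set where the bracket is positive, we have
$u_-<\eta$ and $u_+\le\eta+\varepsilon\eta^2$, so $\varphi=1$ by \eqref{model}.

The function $\vartheta_\varepsilon$ does not involve the pairs in $\mathcal P$.
Project $Y_\varepsilon$ by forgetting these pairs. Where
$\vartheta_\varepsilon=0$, the fiber is a point. Where
$\vartheta_\varepsilon>0$, it is a sphere of dimension $|\mathcal P|-1$ in
$D^{\mathcal P}\cong\R^{\mathcal P}$, or is empty if $\mathcal P=\emptyset$. In
both cases its characteristic is even. Thus
\[
\chi(Y_\varepsilon)\equiv\chi(\{\vartheta_\varepsilon=0\})\pmod2,
\]
where the last set is taken in the base of the projection. For $\varepsilon=0$
this set is $\R^s\times\{0\}$, whose characteristic is odd. For $\varepsilon>0$
it is $\{\|\xi\|^2\ge\eta\}\times\{0\}$, whose characteristic is zero. So
$\chi(Z_\varepsilon)\ne\chi(Z_0)$ for small $\varepsilon>0$, and (c) fails.
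\qed

\end{document}
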